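# Exact Equivalence of Width and Depth of ReLU Networks at the Optimal Exchange Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Lai and Wang showed that a ReLU network on a cube in $\mathbb R^D$, whose linear pieces consist of $M$ simplices, can be converted into a network of width $O(M)$ and bounded depth, or of depth $O(M)$ and bounded width, up to an error set of small measure. Later representations are exact but still use on the order of $M$ neurons. We give an exact conversion to a prescribed width $W\ge D+2$ with depth $O(1+M/W^2)$, and we prove that this depth is optimal. The bound holds for all widths when $D=2$, for all widths in every dimension when the simplices are shape-regular, and for $W\le M^{1/D-\varepsilon}$ with no assumption on the simplices. At constant depth, $O(\sqrt M)$ neurons suffice in the first two cases and $O(M^{1-1/D+\varepsilon})$ always suffice, whereas two hidden layers can require order $M$. The main tool turns any network that locates generic points in a triangulation into a ReLU network that is correct at every point.

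## 1. Introduction

Depth can make a neural network exponentially more economical on particular functions (Eldan and Shamir, 2016; Telgarsky, 2016). A complementary question concerns all functions of a given complexity: how much depth is needed to compensate for a given loss of width?

Fan, Lai and Wang (2020) measured the complexity of a ReLU network on $[-B,B]^D$ by the number $M$ of simplices needed to fill its linear regions. Their main theorem produces a wide network, of width $O(D(D+1)(2^D-1)M)$ and depth $D$, and a deep network, of width $(D+1)D^2$ and depth $O((D+1)M)$. Both agree with the original outside a set of arbitrarily small measure. This quasi-equivalence leaves three issues. 1) (Exactness) An error set remains. 2) (Shape) Only two extreme architectures are reached. 3) (Size) Both use order $M$ neurons, although two adjacent layers of $\sqrt M$ neurons already carry $M$ weights.

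We address the three issues together. First, we show that exact representation costs, up to constant factors, no more than finding the simplex that contains a generic input and reading a table of $M$ entries. Second, we find that simplex with geometric search structures stored in dense weight matrices. Our main contribution is the resulting exchange law $W^2L\asymp M$ between width $W$ and depth $L$. Table 1 gives its range of validity.

**Table 1.** Architectures for functions with $M$ simplices in fixed dimension $D$.

| Result | Scope | Width | Depth | Exact |
|---|---|---|---|---|
| Fan et al. (2020), wide | general | $O(M)$ | $O(1)$ | no |
| Fan et al. (2020), deep | general | $(D+1)D^2$ | $O(M)$ | no |
| Daubechies et al. (2022) | $D=1$ | any $W\ge4$ | $O(1+M/W^2)$ | yes |
| Zanotti (2025) | $D=2$ | $O(M)$ | $2$ | yes |
| Calegari (2025) with Brunck et al. (2026) | compact support | $O(M)$ | $2$ | yes |
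| **Theorem 1(a)** | general | any $W\ge D+2$ | $O(1+M/W^2+M^{1-1/D+\varepsilon}/W)$ | yes |
| **Theorem 1(b)** | $D=2$, or shape-regular | any $W\ge D+2$ | $O(1+M/W^2)$ | yes |

The closest earlier result is the univariate theorem of Daubechies et al. (2022, Theorem 3.1), of which Theorem 1 is a multivariate counterpart. In several variables, He et al. (2020) represented finite element functions exactly, and Jin (2024) obtained quasi-equivalence with two hidden layers of linear width. Calegari (2025) wrote each compactly supported function with $M$ simplices as a sum of $2M$ functions of bounded complexity. Zanotti (2025) obtained a planar bound that is linear even in the number of connected pieces. Brunck et al. (2026) and Zimmermann (2026) proved that two hidden layers suffice in every dimension, and Hu and Xu (2026) deduced linear width bounds on meshes of bounded vertex degree. Vardi et al. (2022) converted wide networks to narrow ones in terms of a different measure, the size of the given network. To our knowledge, no bound of $o(M)$ neurons was known for arbitrary triangulations in any dimension $D\ge2$.

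We borrow several techniques. Storing $W^2$ numbers between two layers of width $W$ is familiar from memorization results (Huang, 2003). Lu et al. (2021) used medians of shifted networks to remove error strips in uniform approximation. Our search structures rest on the cuttings of de Berg and Schwarzkopf (1995), on dyadic decompositions in the spirit of de Berg (2000), and on multilevel partition trees (Matoušek, 1992; Agarwal and Erickson, 1999).

## 2. Exact Equivalence by Point Location

### 2.1 Preliminaries

Let $D\ge2$, $\Omega=[-B,B]^D$, $\sigma(t)=\max\{0,t\}$ and $\tilde x=(x,1)$. A statement holds for *generic* $x$ if it holds outside a finite union of hyperplanes. Constants in $O(\cdot)$ depend only on $D$ and, where present, on $\varepsilon$ or $\kappa$.

**Definition 1 (Width and depth).** Networks are feedforward, have no shortcuts, and end in an affine output layer. The depth is the number of hidden layers, and the width is the size of the largest one. Stated widths and depths are upper bounds.

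Since $t=\sigma(t)-\sigma(-t)$, values can be carried through layers. By carrying the input and a running result, we can compute the sum or maximum of $k$ networks of width $O(W)$ and depth $O(1)$ with width $O(W)$ and depth $O(k)$.

**Definition 2 (Triangulation).** A triangulation $\mathcal T$ is a finite simplicial complex with union $\Omega$. Its $D$-simplices are $S_1,\dots,S_M$. The space $\mathrm{PL}(\mathcal T)$ consists of the continuous functions that are affine on every $S_i$. The *index function* $\iota$ equals $i$ on the interior of $S_i$. We call $\mathcal T$ *$\kappa$-regular* if $\operatorname{vol}(S_i)\ge\kappa\operatorname{diam}(S_i)^D$ for all $i$. The simplices may have very different sizes.

Fan et al. count simplices separately in each polytope on which the firing pattern is constant. Requiring a simplicial complex costs only a constant factor.

**Proposition 1.** *Suppose that each full-dimensional firing polytope of a ReLU network $h$ in $\Omega$ is a union of $D$-simplices, with $M_0$ simplices in total. Then $h\in\mathrm{PL}(\mathcal T)$ for a triangulation with $M\le(D+1)!\,M_0$.*

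*Proof.* Each neuron in turn cuts the existing cells by the zero set of a continuous function that is affine on each cell. Hence the closed polytopes are the maximal cells of a polyhedral complex. Its barycentric subdivision has one $D$-simplex for each flag of faces $F_0\subset\dots\subset F_D=P$ of a maximal cell $P$.

Given such a flag, choose $p_k$ in the relative interior of $F_k$. For $t>0$ the point $x_k(t)=\sum_{i\le k}t^ip_i/\sum_{i\le k}t^i$ also lies in that relative interior. One of the given simplices $S\subseteq P$ contains $x_D(t)$ for arbitrarily small $t$. For each barycentric coordinate $\lambda$ of $S$, the first nonzero number among $\lambda(p_0),\dots,\lambda(p_D)$ is therefore positive. So $x_k(t)\in S$ for all $k$ and all small $t$.

It follows that $S\cap F_0\subsetneq\dots\subsetneq S\cap F_D$ is a flag of $S$. It determines the original flag, because $F_k=P\cap\operatorname{aff}(S\cap F_k)$. A simplex has $(D+1)!$ flags. ∎

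**Definition 3 (Switching network).** A switching network is a layered network whose neurons compute
$$\operatorname{sw}(a,b)=b\cdot\mathbf 1[a>0].$$
The *control* $a$ and the *datum* $b$ are affine functions of the previous layer.

Switches include the ReLU $\operatorname{sw}(a,a)$, the threshold $\operatorname{sw}(a,1)$ and the identity $\operatorname{sw}(1,b)$. They are only an intermediate device. Our final networks use ReLUs alone.

### 2.2 Motivating Example

Arrange $M=W^2$ affine pieces $\ell_{jk}$ in a square table. Suppose that unit coordinate vectors $e,e'\in\{0,1\}^W$ mark the row and column of the piece that applies at $x$. Then
$$h(x)=\sum_k e'_k\sum_j e_j\,\ell_{jk}(x).$$
This takes only $O(W)$ switches, since every inner sum is linear in $e_1\tilde x,\dots,e_W\tilde x$.

ReLUs imitate these switches except in thin strips around the faces of the triangulation. Shifting the input escapes the strips, but it may select the piece of a neighboring simplex. Near a vertex $v$ where many simplices meet, all the shifts may select wrong pieces.

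A shifted input does, however, identify $v$. Near $v$, the function $h(x)-h(v)$ is positively homogeneous in $x-v$. For a small fixed $\rho>0$ and $s=\|x-v\|_1/\rho>0$,
$$h(x)=h(v)+s\left[h\Big(v+\frac{x-v}{s}\Big)-h(v)\right].$$
The new argument lies at distance $\rho$ from $v$. A ReLU network performs this magnification without division, because replacing each bias $b$ by $bs$ turns a network $N(y)$ into $sN(y/s)$. The magnified point may still be near an edge, so we magnify around that edge, and continue through the dimensions.

### 2.3 Equivalence of Width and Depth of Networks

#### 2.3.1 Regression Networks

**Theorem 1 (Exact Equivalence of Regression Networks).** *Let $\mathcal T$ have $M$ simplices, let $h\in\mathrm{PL}(\mathcal T)$, and let $W\ge D+2$. There is a ReLU network of width $W$ and depth $L$ that equals $h$ at every point of $\Omega$, with the following bounds.*

*(a) For arbitrary $\mathcal T$ and any fixed $0<\varepsilon<1/D$,*
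$$L=O\Big(1+\frac M{W^2}+\frac{M^{1-1/D+\varepsilon}}W\Big).$$
*In particular, $L=O(M/W^2)$ whenever $W\le M^{1/D-\varepsilon}$.*

*(b) If $D=2$, or if $\mathcal T$ is $\kappa$-regular, then*
$$L=O\Big(1+\frac M{W^2}\Big).$$

The theorem follows from the next three statements. The first two are proved in Appendices A and B.

**Theorem 2 (From Generic Location to Exact Representation).** *Suppose that a switching network of width $W\ge1$ and depth $L\ge1$ computes $\iota(x)$ for generic $x\in\Omega$. Then every $h\in\mathrm{PL}(\mathcal T)$ is computed on all of $\Omega$ by a ReLU network of width $O(W)$ and depth $O(L+M/W^2)$.*

**Theorem 3 (Point Location).** *For every $W\ge1$, a switching network of width $O(W)$ computes $\iota(x)$ for generic $x\in\Omega$, with depth bounded as in the respective case of Theorem 1.*

The third statement covers bounded widths. Its construction is standard (Hanin, 2019; DeVore et al., 2021), and we include it for the depth count.

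**Proposition 2.** *Every $h\in\mathrm{PL}(\mathcal T)$ is computed on $\Omega$ by a ReLU network of width $D+2$ and depth $(D+2)M$.*

*Proof.* Let $\ell_i$ be the affine piece of $h$ on $S_i$, let $\lambda_{i0},\dots,\lambda_{iD}$ be the barycentric coordinates of $S_i$, and put $t_i=\max\{0,-\lambda_{i0},\dots,-\lambda_{iD}\}$. A point $x$ lies in the dilate of $S_i$ about its barycenter by the factor $1+(D+1)t_i(x)$. Thus
$$\operatorname{dist}(x,S_i)\le(D+1)\operatorname{diam}(S_i)\,t_i(x).$$
The function $h-\ell_i$ is Lipschitz and vanishes on $S_i$. For large $T$ we therefore have $g_i:=\ell_i-Tt_i\le h$ on $\Omega$, with equality on $S_i$. So $h=\max_i g_i$, and each $g_i$ is a minimum of $D+2$ affine functions.

In every layer, $D$ neurons store $x_1+B,\dots,x_D+B$. Another stores $m-\min_\Omega h$, where $m$ is a running maximum initialized at $\min_\Omega h$. The last neuron forms $g_i$ in $D+1$ layers using $\min\{g,\ell\}=\ell-\sigma(\ell-g)$. In one more layer it supplies the update $m\leftarrow m+\sigma(g_i-m)$. ∎

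*Proof of Theorem 1.* For every $W'\ge1$, Theorems 2 and 3 give an exact network of width $C_0W'$ whose depth satisfies the asserted bound with $W'$ in place of $W$. Here $C_0$ is a constant. If $W\ge C_0$, take $W'=\lfloor W/C_0\rfloor$. If $D+2\le W<C_0$, use Proposition 2, since then $(D+2)M=O(M/W^2)$. ∎

**Remark 1.** Taking $W$ of order $M^{1-1/D+\varepsilon}$ in (a), or $\sqrt M$ in (b), gives constant depth. The total number of neurons is then of the same order as $W$.

**Remark 2.** In (a) and in the planar case, the constants do not depend on vertex degrees, angles or the values of $h$. By Proposition 1, these two bounds apply to every ReLU network under the complexity measure of Fan et al.

#### 2.3.2 Classification Networks

A nonconstant classifier is discontinuous, so an error set is unavoidable. The size bounds carry over.

**Theorem 4 (Quasi-Equivalence of Classification Networks).** *Let $h$ be affine, for example a constant label, on the interior of each $S_i$. For all $W\ge1$ and $\delta>0$, some ReLU network of width $O(W)$, with depth bounded as in Theorem 1, agrees with $h$ outside a subset of $\Omega$ of measure less than $\delta$. The bounds do not depend on $\delta$.*

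*Proof.* Compute $\iota(x)$ by Theorem 3 and evaluate the corresponding piece by Lemma 2(b) of Appendix A. Then apply Lemma 1 with $\eta$ sufficiently small. ∎

## 3. Optimality of the Equivalence

The rate $M/W^2$ cannot be improved, even if errors are allowed on a fixed fraction of the cube. Moreover, the minimal depth two does not permit sublinear width. Part (a) below is a parameter count. Part (b) localizes the fact that one hidden layer cannot compute a maximum of three numbers (Mukherjee and Basu, 2017).

**Theorem 5 (Lower Bounds).** *There are $c,\kappa>0$, depending only on $D$, such that for every sufficiently large $M$ some $\kappa$-regular triangulation $\mathcal T$ with at most $M$ simplices has the following properties.*

*(a) If every $h\in\mathrm{PL}(\mathcal T)$ agrees with some ReLU network of width $W$ and depth $L\ge1$ outside a set of measure less than $2^{-D-1}\operatorname{vol}(\Omega)$, then $W^2L\ge cM$.*

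*(b) Some $h\in\mathrm{PL}(\mathcal T)$ requires width at least $cM$ for exact representation with two hidden layers.*

*Proof.* Take the largest integer $k$ with $(D+1)!\,(2k)^D\le M$. Divide $\Omega$ into $(2k)^D$ equal cubes, and divide each cube into $D!$ simplices according to the order of the coordinates. In each simplex choose a point $p_i$ close to the barycenter, so that no $D+1$ of these points lie on a hyperplane. Subdivide each simplex by coning its facets to its point. The resulting triangulation $\mathcal T$ is regular with a constant depending only on $D$.

(a) Choose $n=k^D$ pairwise disjoint closed grid cubes $x_i+Q$. Their total volume is $2^{-D}\operatorname{vol}(\Omega)$. For every $a\in\mathbb R^n$, some $h\in\mathrm{PL}(\mathcal T)$ equals $a_i$ on the $i$th cube. Let $N_\theta$ be a network as in the hypothesis. Averaging over $y\in Q$ gives a shift $y$ and a set $I$ with $|I|\ge n/2$ such that
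$$a_i=N_\theta(x_i+y)\qquad(i\in I).$$
For each of the finitely many architectures and sets $I$, the right side is a locally Lipschitz function of the $O(W^2L)$ real variables $(\theta,y)$. If there were fewer than $n/2$ variables, its image would be null in $\mathbb R^I$. Almost every $a$ would then be excluded. Hence $W^2L\ge cM$.

(b) Let $h$ equal $1$ at every $p_i$ and $0$ at all other vertices. Suppose that a network with two hidden layers computes $h$, and that no nonconstant first-layer preactivation vanishes at $p=p_i$. Then the first layer is affine near $p$. For small $z$, the function $h(p+z)$ is thus an affine function plus a combination of absolute values of linear forms. So $h(p+z)-h(p-z)$ is linear in small $z$.

Near $p$ we have $h=\min_{0\le j\le D}\lambda_j/\lambda_j(p)$, where the $\lambda_j$ are the barycentric coordinates of the simplex that was subdivided at $p$. Let $\mu_j$ be the linear part of $\lambda_j/\lambda_j(p)$. Since $\sum_j\lambda_j(p)\mu_j=0$, the numbers $\mu_j(z)$ are all equal only when $z=0$. Hence $y_j=\mu_j-\mu_0$, for $1\le j\le D$, are linear coordinates, and
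$$h(p+z)-h(p-z)-2\mu_0(z)=\min\{0,y_1,\dots,y_D\}+\max\{0,y_1,\dots,y_D\}.$$
The right side is positively homogeneous. It equals $1$ at each of the first two unit vectors and also at their sum, so it is not linear near $0$.

Therefore every $p_i$ lies on a first-layer hyperplane. Each hyperplane contains at most $D$ of these points, so the width is at least $D!\,(2k)^D/D\ge cM$. ∎

## 4. Discussions

**The remaining range.** The upper and lower bounds match for all widths $W\ge D+2$ in case (b) of Theorem 1, and for $D+2\le W\le M^{1/D-\varepsilon}$ in general. For arbitrary triangulations with $D\ge3$, we do not know whether the term $M^{1-1/D+\varepsilon}/W$ can be removed. By Theorem 2, it would suffice to improve the location of generic points.

**The smallest width.** Width $D$ does not even allow uniform approximation of all continuous functions (Hanin and Sellke, 2017). We do not settle exact representation at width $D+1$.

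**Constants and weights.** Our results concern fixed $D$ and growing $M$. The proof of Theorem 2 uses $D^{O(D)}$ copies of the locating network, and the constant depth in Remark 1 exceeds that of the earlier linear-width constructions. The weights depend on the geometry of $\mathcal T$ and may be large.

## 5. Conclusion

The quasi-equivalence of width and depth extends to an exact equivalence at every width $W\ge D+2$. In the plane, on shape-regular triangulations, and for a polynomial range of widths in general, the worst-case depth is of order $1+M/W^2$. In every fixed dimension, a function with $M$ simplices can be represented exactly with polynomially fewer than $M$ neurons.

## Appendix A. Proof of Theorem 2

**Outline.** Lemma 1 replaces switches by ReLUs away from finitely many hyperplanes. Lemma 2 implements tables, and Lemma 3 is the magnification step. We run that step from $2D+1$ shifted inputs, most of which avoid the hyperplanes, and take medians through $D+1$ rounds.

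**Lemma 1.** *Consider a switching network of width $W$ and depth $L$. Let $X$ be a set of inputs on which all data are bounded and all positive control values are bounded away from zero. Then a ReLU network of width $3W$ and depth $2L$ agrees with it on $X$.*

*For a network on $\Omega$, there is a finite set $\mathcal A$ of hyperplanes such that, for every $\eta>0$, this applies to $X=\{x\in\Omega:\operatorname{dist}(x,\bigcup\mathcal A)\ge\eta\}$.*

*Proof.* The expression
$$\sigma(b+T\sigma(a))-\sigma(b-T\sigma(a))-T\sigma(a)$$
takes two layers of three ReLUs. It equals $0$ if $a\le0$, and it equals $b$ if $Ta\ge|b|$. For large $T$ it reproduces every switch on $X$.

For the second claim, go through the layers and add to $\mathcal A$ the zero sets of all nonconstant affine pieces of the controls. On each open cell of the resulting arrangement, all controls and data are affine, and each control is positive, negative or zero throughout. The set $X$ meets each of these finitely many cells in a compact set. ∎

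**Lemma 2 (Tables).**

*(a) Let $f_j=\sum_{k=1}^{N}c_{jk}\prod_{l=1}^{D+1}\mathbf 1[\ell_{jkl}>0]$ for $1\le j\le W$, where $N=O(W)$ and the $\ell_{jkl}$ are affine. A switching network of width $O(W)$ and depth three maps $(e,x)$ to $\sum_je_jf_j(x)$ whenever $e\in\{0,1\}^W$ has at most one nonzero entry.*

*(b) Let $A_1,\dots,A_n$ be linear maps between two fixed spaces of dimension $O(1)$. A switching network of width $O(W)$ and depth $O(1+n/W^2)$ maps $(i,y)$ to $A_iy$ for $i\in\{1,\dots,n\}$. For $y$ in a prescribed bounded set, a ReLU network of the same order of width and depth does so.*

*Proof.* (a) The first layer computes the vectors $e_j\tilde x$. The numbers $c_k=\sum_je_jc_{jk}$ and $\ell_{kl}=\sum_je_j\ell_{jkl}(x)$ are linear in that layer. The second layer carries $c_k$ and computes $\beta_{kl}=\mathbf 1[\ell_{kl}>0]$. The output is $\sum_k\operatorname{sw}(\sum_l\beta_{kl}-D,\,c_k)$.

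(b) Pad the list with zero maps and divide it into blocks of $W^2$ indices. For the block following index $i_0$, and for $1\le j,k\le W$, compute
$$e_j=\mathbf 1[i-i_0>(j-1)W]-\mathbf 1[i-i_0>jW],$$
$$e'_k=\mathbf 1\Big[i-i_0-W\sum_j(j-1)e_j=k\Big].$$
An equality test on integers is a difference of two thresholds. As in Section 2.2, two further layers of $O(W)$ switches compute
$$\sum_ke'_k\sum_jA_{i_0+(j-1)W+k}(e_jy).$$
This equals $A_iy$ if $i$ belongs to the block, and $0$ otherwise. Add the blocks in series. All controls are integers, so Lemma 1 applies when $y$ is bounded. ∎

We now identify faces of $\mathcal T$ with their vertex sets. Let $\phi_v\in\mathrm{PL}(\mathcal T)$ equal $1$ at the vertex $v$ and $0$ at the other vertices. Extend $h$ to the cone $\hat\Omega=\{s\tilde p:s\ge0,\ p\in\Omega\}$ by $\hat h(s\tilde p)=s\,h(p)$.

For a nonempty face $F$, let $E_F=\operatorname{span}\{\tilde v:v\in F\}$ and let $\pi_F$ be the orthogonal projection onto $E_F^\perp$. Fix a linear functional $g_F$ with $g_F(\tilde v)=h(v)$ for $v\in F$. Given a constant $K$, define
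$$U_F(p)=\pi_F\tilde p+K\|\pi_F\tilde p\|_1\sum_{v\in F}\tilde v,\qquad a_F(p)=g_F\big(\tilde p-U_F(p)\big).\tag{1}$$

Given $\gamma>0$, call $v$ *heavy at $p$* if $\phi_v(p)\ge\gamma$. Let $Y_k$ consist of $0$ and all vectors $s\tilde p$ such that $s>0$ and $p\in\Omega$ has at least $k$ heavy vertices. These sets decrease with $k$. If $\gamma\le1/(D+1)$, then
$$Y_1=\hat\Omega,\qquad Y_{D+2}=\{0\}.$$

**Lemma 3 (Magnification).** *There are $K\ge1$ and $0<\gamma\le1/(D+1)$, depending on $\mathcal T$, with the following property. Whenever $p$ lies in a $D$-simplex $S$ of $\mathcal T$ and $F$ is a nonempty face of $S$,*
$$U_F(p)\in Y_{|F|+1}\qquad\text{and}\qquad h(p)=a_F(p)+\hat h(U_F(p)).$$

*Proof.* The vectors $\tilde v$, for the vertices $v$ of $S$, form a basis of $\mathbb R^{D+1}$. Let $\lambda_{S,v}$ be the coordinate functionals. On the cone spanned by this basis, $\hat h=\sum_vh(v)\lambda_{S,v}$.

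Choose $K$ so that $|\lambda_{S,v}(z)|\le(K-1)\|z\|_1$ for all $S$, $v$ and $z$. For a proper face $F$ of $S$, the expression $\max_{v\in S\setminus F}|\lambda_{S,v}(z)|$ is a norm on $E_F^\perp$. Since there are finitely many pairs $(S,F)$, all these norms are at least $c\|z\|_1$ for one $c\in(0,1]$. Put $\gamma=c/(2K(D+1))$.

Write $z=\pi_F\tilde p$, $\rho=\|z\|_1$ and $U=U_F(p)$. The vectors $\tilde p$, $z$ and $U$ are congruent modulo $E_F$. Hence
$$\lambda_{S,v}(U)=\lambda_{S,v}(z)=\phi_v(p)\in[0,K\rho]\qquad(v\in S\setminus F),$$
$$\lambda_{S,v}(U)=\lambda_{S,v}(z)+K\rho\in[\rho,2K\rho]\qquad(v\in F).$$
Thus $U$ and $\tilde p$ both lie in the cone over $S$, and their difference lies in $E_F$. This gives $h(p)-\hat h(U)=g_F(\tilde p-U)$.

If $\rho=0$, then $U=0$. Otherwise $F\ne S$, and some vertex outside $F$ has $\lambda_{S,v}(U)\ge c\rho$. Write $U=s\tilde q$ with $q\in S$. Then $s=\sum_v\lambda_{S,v}(U)\le2K(D+1)\rho$. So that vertex and all vertices of $F$ are heavy at $q$. ∎

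*Proof of Theorem 2.* Put $\Lambda=L+M/W^2$, and take $K$ and $\gamma$ from Lemma 3.

**Step 1. Finding a face.** For $q\in\Omega$, let $F(q)=\{v:\phi_v(q)>\gamma/2\}$. This is a nonempty face. For generic $q$, compute $\iota(q)$, and use Lemma 2(b) to obtain the barycentric coordinates $\lambda_0,\dots,\lambda_D$ of $q$ in $S_{\iota(q)}$. The integer
$$\operatorname{code}(q)=2^{D+1}(\iota(q)-1)+\sum_{l=0}^D2^l\,\mathbf 1[\lambda_l>\gamma/2]$$
lies in $\{1,\dots,2^{D+1}M\}$ and determines $F(q)$.

Let $\mathcal A$ contain the hyperplanes given by Lemma 1 for this switching network, together with those excluded by genericity. For every $\eta>0$, a ReLU network of width $O(W)$ and depth $O(\Lambda)$ computes $\operatorname{code}(q)$ at all $q\in\Omega$ at distance at least $\eta$ from $\bigcup\mathcal A$. The set $\mathcal A$ does not depend on $\eta$.

**Step 2. Choosing the shifts.** For points $o_1,\dots,o_{2D+1}\in\Omega$, put $q_j(p)=(1-\tau)p+\tau o_j\in\Omega$. Fix $\tau\in(0,1)$ so small that $|\phi_v(q_j(p))-\phi_v(p)|<\gamma/2$ for all $v$, $p$ and all choices of $o_j$. Then
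$$\{v:v\text{ is heavy at }p\}\subseteq F(q_j(p))\subseteq\{v:\phi_v(p)>0\}.\tag{2}$$

For every tuple of $D+1$ hyperplanes $\{x:n_i\cdot x=\beta_i\}$ from $\mathcal A$, with repetitions allowed, fix a nontrivial relation $\sum_i\alpha_in_i=0$. Suppose that $j_0,\dots,j_D$ are distinct and that $q_{j_i}(p)$ lies on the $i$th hyperplane for every $i$. Then
$$\tau\sum_i\alpha_i\,n_i\cdot o_{j_i}=\sum_i\alpha_i\beta_i.$$
This is a nontrivial affine equation in the points $o_j$, and it does not involve $p$. Choose the $o_j$ to violate all of these finitely many equations.

Now no $p\in\Omega$ has $D+1$ of its shifts on $\bigcup\mathcal A$. By compactness, there is $\eta>0$ such that no $p\in\Omega$ has $D+1$ of its shifts at distance less than $\eta$ from $\bigcup\mathcal A$. Use this $\eta$ in Step 1. For each $p\in\Omega$, the code of $q_j(p)$ is then computed correctly for at least $D+1$ indices $j$. We call these indices *good for $p$*.

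**Step 3. One round.** Build a ReLU network $p\mapsto(U_j(p),a_j(p))$ as follows. Run the code network on $q_j(p)$. Use Lemma 2(b) to compute $z=\pi_F\tilde p$ for the encoded face $F$. Compute $\rho=\|z\|_1$ in one layer. Finally, use Lemma 2(b) to evaluate (1), which is linear in the bounded vector $(\tilde p,\rho)$.

This network has width $O(W)$ and depth $O(\Lambda)$. If $j$ is good for $p$, its output is $(U_F(p),a_F(p))$ with $F=F(q_j(p))$. We require nothing of the output otherwise.

Add an input coordinate $s$, carry it through the layers, and replace each bias $b$ by $bs$. This gives a bias-free network $(\hat U_j,\hat a_j)$ on $\mathbb R^{D+1}$. Positive homogeneity of $\sigma$ yields
$$(\hat U_j,\hat a_j)(s\tilde p)=s\,(U_j(p),a_j(p))\qquad(s\ge0).$$

**Step 4. Iterating.** Put $\mathbf H_{D+2}=0$. For $k=D+1,\dots,1$, define
$$\mathbf H_k(y)=\operatorname*{median}_{1\le j\le2D+1}\Big[\hat a_j(y)+\mathbf H_{k+1}\big(\hat U_j(y)\big)\Big].$$
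We claim that $\mathbf H_k=\hat h$ on $Y_k$. This holds for $k=D+2$, and it holds at $y=0$ for every $k$.

Assume the claim for $k+1$. Let $y=s\tilde p\in Y_k$ with $s>0$, and let $j$ be good for $p$. By (2), $F=F(q_j(p))$ has at least $k$ vertices and is a face of a simplex containing $p$. Lemma 3 gives $\hat U_j(y)=sU_F(p)\in Y_{k+1}$. The $j$th entry of the median therefore equals
$$s\,a_F(p)+\hat h(sU_F(p))=s\,h(p).$$
At least $D+1$ of the $2D+1$ entries have this value, so it is the median. This proves the claim.

Consequently $\mathbf H_1(\tilde x)=h(x)$ for every $x\in\Omega$. A median is the maximum, over all sets of $D+1$ entries, of their minimum, so it takes $O(1)$ ReLUs. The recursion has $D+1$ levels and branches $2D+1$ ways. Hence $\mathbf H_1$ has width $O(W)$ and depth $O(\Lambda)$. ∎

## Appendix B. Proof of Theorem 3

**Outline.** We group the simplices or their facets into short lists and attach a simple region to each list. Lemma 2(a) processes a whole batch of lists at once, provided only one list is selected. In the planar and regular cases, one list per input is enough. In general an input needs many lists, and we distribute them so that only boundedly many fall in any batch.

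We use two published results.

**Cutting theorem** (de Berg and Schwarzkopf, 1995). *Given $n$ pairwise disjoint segments in a square and $1\le r\le n$, the square can be divided into $O(r)$ triangles whose interiors each meet at most $n/r$ segments.*

The same holds when segments share endpoints. To see this, shorten the segments and take a convergent subsequence of the resulting triangles as the shortening tends to zero.

**Partition theorem** (Matoušek, 1992). *Let $d\ge2$, and let $2\le s<n$ be integers. Any $n$ points in $\mathbb R^d$ can be partitioned into classes with sizes in $[s,2s)$, each contained in a relatively open simplex of some dimension, so that every hyperplane crosses $O_d((n/s)^{1-1/d})$ of the simplices. Here crossing means meeting without containing.*

We also use that a Boolean function of $O(1)$ affine sign tests takes $O(1)$ switches.

### B.1 Planar and Regular Triangulations

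**Lemma 4.** *Let $P_1,\dots,P_R$ be polytopes with $O(1)$ facets that cover $\Omega$, where $R=O(1+M/W)$. Let each $\mathcal L_j$ be a set of $O(W)$ simplices of $\mathcal T$. Suppose that, for generic $x\in\Omega$ and the first $j$ with $x\in P_j$, the simplex containing $x$ belongs to $\mathcal L_j$. Then a switching network of width $O(W)$ and depth $O(1+M/W^2)$ computes $\iota$ generically.*

*Proof.* The function $f_j=\sum_{S_i\in\mathcal L_j}i\,\mathbf 1_{\operatorname{int}S_i}$ takes the value $\iota(x)$ or $0$. Divide the polytopes into batches of at most $W$ consecutive indices. Within each batch, compute their indicators $\chi_j$ and then
$$e_j=\mathbf 1\Big[\chi_j-\sum_{j'<j}\chi_{j'}>0\Big].$$
This selects the first polytope of the batch that contains $x$, if there is one. By Lemma 2(a), $\sum_je_jf_j(x)$ takes width $O(W)$ and depth $O(1)$. The maximum over the $O(1+M/W^2)$ batches is $\iota(x)$. ∎

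*The case $D=2$.* Apply the cutting theorem to the $n\le3M$ edges of $\mathcal T$, with $r=\lceil n/W\rceil$. For each resulting triangle $P_j$, list the triangles of $\mathcal T$ that meet its interior. Such a triangle either contains $P_j$ or has an edge meeting $\operatorname{int}P_j$. The list thus has at most $2W+1$ members, and Lemma 4 applies. This also proves case (a) for $D=2$.

*The regular case.* Consider the dyadic subcubes of $\Omega$. For a simplex $S$, let $\delta_S$ be the smallest dyadic side length that is at least the $\ell_\infty$-diameter of $S$.

A dyadic cube $Q$ of side $\delta$ meets at most $4^D/\kappa$ simplices with $\delta_S\ge\delta$. Indeed, each has diameter greater than $\delta/2$. Shrink it towards a point of $S\cap Q$ until its diameter is $\delta/2$. The shrunken simplices have disjoint interiors and volume at least $\kappa(\delta/2)^D$, and they lie in a common cube of side $2\delta$.

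A *token* is a pair $(S,Q)$, where $Q$ is a dyadic cube of side $\delta_S$ whose interior meets $S$. There are at most $2^DM$ tokens. While at least $W$ tokens remain, choose a minimal dyadic cube $P_j$ that contains the cubes of at least $W$ remaining tokens, and remove all remaining tokens whose cubes it contains. Finish with $P_R=\Omega$ and remove the rest. Then $R\le1+2^DM/W$. By minimality, each step removes at most $2^DW+4^D/\kappa$ tokens.

Let $\mathcal L_j$ contain the simplices of the tokens removed at step $j$. Add the at most $4^D/\kappa$ simplices $S$ that meet $P_j$ and have $\delta_S$ at least the side of $P_j$.

For generic $x\in S$, take the token $(S,Q)$ with $x\in Q$, and the first $P_j$ containing $x$. These two dyadic cubes are nested. If $Q\subseteq P_j$, the token is removed at step $j$, since no earlier cube contains $x$. Otherwise $S$ is one of the added simplices. So $S\in\mathcal L_j$, and Lemma 4 applies. This proves case (b). ∎

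### B.2 Arbitrary Triangulations

Let $D\ge3$ and $d=D-1$. We use the partition theorem in the following dual form.

**Lemma 5.** *Let $r,s\ge1$ be integers. A list of at most $rs$ nonconstant affine functions on $\mathbb R^d$ can be split into $O(r)$ classes of size at most $s$. Each class can be assigned $O(1)$ nonconstant affine functions, called its guards, such that:*

1. *Every member is a positive multiple of a convex combination of its guards.*
2. *At any point, only $O(r^{1-1/d})$ classes have both a positive and a negative guard.*

*Proof.* If $s\le3$, use singletons, each serving as its own guard.

Otherwise choose coordinates in which every function has a nonzero coefficient of $u_1$. After positive scaling, the functions have the form $\pm u_1+\alpha\cdot(u_2,\dots,u_d,1)$ with $\alpha\in\mathbb R^d$. Treat the two signs separately. A family with at most $s$ members forms one class, and we enclose its points $\alpha$ in any simplex. To a larger family apply the partition theorem with parameter $\lfloor s/2\rfloor$.

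Intersect the closure of each simplex with a fixed box containing all the points in its interior. The vertices of this intersection are the guards. For fixed $u$, the functions vanishing at $u$ form a hyperplane in $\alpha$-space. Guards of both signs force this hyperplane to cross the simplex, which gives property 2.

If points $\alpha$ repeat, perturb them. As the perturbation tends to zero, pass to a subsequence along which the classes are fixed and the guards converge. Property 1 passes to the limit. So does property 2, because strict signs of the limiting guards also hold late in the sequence. ∎

*Proof of Theorem 3, case (a).*

**Step 1. A formula for the index.** Choose linear coordinates $x=(u,\xi)\in\mathbb R^d\times\mathbb R$ in which no $(D-1)$-face of $\mathcal T$ is parallel to the $\xi$-axis. Call these faces facets. Their number $n$ satisfies $M\le n\le(D+1)M$.

A facet $F$ is the graph of an affine function $\psi_F$ over a $d$-simplex. Write the interior of that simplex as $\{\ell_{F,1}(u)>0,\dots,\ell_{F,D}(u)>0\}$, and put $\ell_{F,D+1}(x)=\xi-\psi_F(u)$. Let $c_F$ be the index of the simplex just above $F$ minus the index of the simplex just below it, where the exterior of $\Omega$ has index $0$.

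For a set $I$ of facets and $1\le k\le D+2$, define
$$f_{I,k}=\sum_{F\in I}c_F\prod_{l=k}^{D+1}\mathbf 1[\ell_{F,l}>0].$$
If $I$ contains all facets, telescoping along a vertical line gives $f_{I,1}(x)=\iota(x)$ for generic $x\in\Omega$.

**Step 2. A tree of bounded height.** Set
$$w=\min\{W,\lfloor M^{1/D-\varepsilon}\rfloor\},\qquad m=\lceil2D/\varepsilon\rceil,\qquad r=\lceil(n/w)^{1/m}\rceil.$$
Then $n\le wr^m$ and $r^m=O(M/w)$.

A node in generation $j$ carries a pair $(I,k)$ with $|I|\le wr^{m-j}$. It is *active* on a certain set of inputs, on which $\ell_{F,l}>0$ for all $F\in I$ and $l<k$. The root carries all facets, has $k=1$, and is always active. Nodes that are never active are discarded. A node is a leaf if $j=m$ or $k=D+2$.

At every other node, split $I$ into $O(r)$ classes of size at most $wr^{m-j-1}$, as follows.

- If $k\le D$, apply Lemma 5 to the functions $\ell_{F,k}$.
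- If $k=D+1$, the interiors of the projections of the facets in $I$ have a nonempty convex intersection $G$, which contains $u$ whenever the node is active at $(u,\xi)$. Distinct facets have disjoint relative interiors, so the functions $\psi_F$ have a fixed strict order on $G$. Split this order into at most $r$ consecutive runs. The guards of a run are the functions $\ell_{F,D+1}$ of its first and last members.

At a generic input where the node is active, call a class *positive* if all its guards are positive, *negative* if all are negative, and *undecided* otherwise. In the first two cases, all functions $\ell_{F,k}$ of the class have that sign. There are $O(r^{1-1/d})$ undecided classes, and at most one if $k=D+1$.

Each class $J$ gives two children. The child $(J,k)$ is active when the parent is active and $J$ is undecided. The child $(J,k+1)$ is active when the parent is active and $J$ is positive. This preserves the condition on active sets. Where the parent is active,
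$$f_{I,k}=\sum_{J\text{ undecided}}f_{J,k}+\sum_{J\text{ positive}}f_{J,k+1}.$$
Let $\chi_\nu$ indicate that the leaf $\nu$ is active, and let $f_\nu$ be its function. Expanding from the root gives
$$\iota(x)=\sum_{\text{leaves }\nu}\chi_\nu(x)f_\nu(x)\qquad\text{for generic }x\in\Omega.\tag{3}$$

Since $m=O(1)$, there are $O(r^m)=O(M/w)$ nodes and guards, and each $\chi_\nu$ depends on the signs of $O(1)$ guards. A leaf with $k=D+2$ has constant $f_\nu$. Call the other leaves *lists*. Each list has at most $w$ facets, so its function has the form required in Lemma 2(a), with $w$ in place of $W$.

**Step 3. Distributing the lists.** On the path to a list, at most $D$ of the $m$ steps increase $k$. An active node has $O(r)$ active children with larger $k$ and $O(r^{1-1/d})$ with the same $k$. The largest number $A$ of lists active at one generic input therefore satisfies
$$A=O\big(r^{D+m(1-1/d)}\big).$$
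Also $A=O(M)$, because there are $O(M)$ leaves. With $b=\lceil M/w^2\rceil$, we obtain
$$\frac Ab=O\Big(M^{D/m}\,(w^D/M)^{1/d}\Big)=O(M^{-\varepsilon/2}).$$

Color the lists independently and uniformly with $b$ colors. The $O(M)$ guard hyperplanes form $O(M^D)$ open cells, and the set of active lists is constant on each cell. Put $t=\lceil2(D+2)/\varepsilon\rceil$. The probability that some cell has $t+1$ active lists of one color is at most
$$O(M^D)\,A^{t+1}b^{-t}=O(M^{D+1-t\varepsilon/2})=O(1/M).$$
Once $M$ exceeds a constant, some coloring thus has at most $t$ active lists of each color at every generic input. For smaller $M$, the number of lists is bounded, and we enlarge $t$ to that bound.

**Step 4. Assembling the network.** Split each color class into as few batches of at most $w$ lists as possible. This gives $b+O(M/w^2)=O(M/w^2)$ batches.

Within a batch, compute the indicators $\chi_1,\chi_2,\dots$. For $1\le a\le t$, put
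$$e^{(a)}_j=\chi_j\cdot\mathbf 1[\chi_1+\dots+\chi_j=a].$$
Each vector $e^{(a)}$ has at most one nonzero entry, and $\sum_ae^{(a)}_j=\chi_j$. Hence $t=O(1)$ applications of Lemma 2(a) compute the contribution of the batch to (3), with width $O(w)$ and depth $O(1)$. The constant leaves are handled directly, in batches of $w$, at the same cost.

We have written $\iota$ generically as a sum of $O(M/w^2)$ switching networks of width $O(w)$ and depth $O(1)$. Run $\lfloor W/w\rfloor$ of them at a time in parallel and accumulate the results. The width is $O(W)$, and the depth is
$$O\Big(1+\frac M{wW}\Big)=O\Big(1+\frac M{W^2}+\frac{M^{1-1/D+\varepsilon}}W\Big).\qquad∎$$

## References

- P. K. Agarwal and J. Erickson. Geometric range searching and its relatives. *Contemporary Mathematics*, 223:1–56, 1999.
- M. de Berg. Linear size binary space partitions for uncluttered scenes. *Algorithmica*, 28:353–366, 2000.
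- M. de Berg and O. Schwarzkopf. Cuttings and applications. *International Journal of Computational Geometry & Applications*, 5:343–355, 1995.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- D. Calegari. Triangulating PL functions and the existence of efficient ReLU DNNs. arXiv:2505.07137, 2025.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 55:127–172, 2022.
- R. DeVore, B. Hanin and G. Petrova. Neural network approximation. *Acta Numerica*, 30:327–444, 2021.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- F.-L. Fan, R. Lai and G. Wang. Quasi-equivalence of width and depth of neural networks. arXiv:2002.02515, 2020.
- B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics*, 7:992, 2019.
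- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- J. He, L. Li, J. Xu and C. Zheng. ReLU deep neural networks and linear finite elements. *Journal of Computational Mathematics*, 38:502–527, 2020.
- J. Hu and S. Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557, 2026.
- G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Transactions on Neural Networks*, 14:274–281, 2003.
- P. Jin. Two-hidden-layer ReLU neural networks and finite elements. arXiv:2403.05809, 2024.
- J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53:5465–5506, 2021.
- J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.
- A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
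- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. arXiv:2202.03841, 2022.
- L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025.
- J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
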